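\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\STT}{\mathrm{STT}}
\newcommand{\Rung}{\mathrm{Rung}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Su}{\mathit{Su}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\Con}{\mathrm{Con}}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\title{No Finite Kripke-Sound Calculus Captures\\ Modal Consequence in Simple Type Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
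When a modal axiom is postulated in the embedding of modal logic in simple type theory, a prover may derive formulas that do not follow from the axiom in the modal calculus. We prove that no finite set of Kripke-sound rules closes this gap. The rules may have eigenvariables and may use finitely many new connectives definable in monadic second-order logic. We also prove that no finite set of rules sound for van Benthem's weak second-order semantics is complete for it, and that each order of arithmetic beyond the second proves further consequences obtained by the embedding. The counterexamples are quantifier-free and unimodal, and they lie above \textbf{S4}. Over partial orders they can be chosen intuitionistic.
\end{abstract}

\section{Motivation}\label{sec1}

A modal logic can be handed to a higher-order theorem prover in two ways. One can postulate a \emph{condition} on the accessibility relation, or one can postulate a modal \emph{axiom} and quantify universally over its letters. The embedding of Benzm\"uller and Paulson \cite{BP} supports both. For the propositional logic \textbf{K} it proves exactly the modal theorems. A postulated axiom, however, can be instantiated with any set of worlds that type theory defines. The prover may then reach modal conclusions that the modal calculus does not reach. We ask whether finitely many further rules can make up the difference.

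Earlier work leaves this question open. Thomason \cite{Tho72} and Fine \cite{Fine74} found Kripke-incomplete logics. Thomason \cite{Tho75} then showed that consequence over Kripke frames is not recursively enumerable, so that no effective calculus captures it. Van Benthem \cite{vB} turned to the recursively enumerable part that is provable in \emph{weak second-order logic}, and showed that even this part exceeds the modal calculus. Holliday and Litak \cite{HL} continued the programme of strengthening the calculus. They recover van Benthem's example with nominals, with converse modalities, and with new rules. Consequence under Henkin semantics is also recursively enumerable, so Thomason's argument does not apply to it. Recently, Benzm\"uller \cite{Ben26} pointed out that the soundness theorem of \cite{BP} for propositional quantifiers needs an extra hypothesis, because Henkin models contain nominals. Takeda \cite{Tak} has measured the strength of standard correspondence results in second-order arithmetic.

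In this paper we exhibit three obstacles to a modal calculus for the embedding. Each occurs for a single quantifier-free axiom above \textbf{S4}.
\begin{itemize}
\item No finite set of Kripke-sound rules derives all consequences that the embedding proves (Theorem~\ref{thmA}, Corollary~\ref{corfin}). It does not matter how strong a theory is needed to prove the rules sound. The missed consequences require only monadic comprehension.
\item No bound on the number of variables in first-order comprehension suffices for weak second-order consequence (Theorem~\ref{thmB}). Hence no finite set of rules that hold in the frames of weak second-order logic is complete for it.
\item For each $n\ge2$, the embedding proves a consequence whose restriction to countable frames is provable in arithmetic of order $n+1$, but not of order $n$ (Theorem~\ref{thmC}). This also excludes calculi with infinitely many rules, provided their soundness is provable at some fixed order.
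\end{itemize}
In the multimodal language with infinitely many indices, it follows without any soundness assumption that neither consequence relation is axiomatized by finitely many rules (Corollary~\ref{corexact}).

Several ingredients are borrowed. The idea of an axiom that forbids a set which must exist is Thomason's \cite{Tho72}. Ladders that generate their own levels go back to Fine \cite{Fine74} and Shehtman \cite{She}. Theorem~\ref{thmA} is related to the result of Beauquier and Rabinovich \cite{BR} that monadic logic over the natural numbers has no finite basis of temporal connectives. Here we must also supply witnesses for set quantifiers, and make the missing set visible to a modal axiom. Theorem~\ref{thmB} uses pebble games \cite{Imm}. Theorem~\ref{thmC} combines G\"odel's second incompleteness theorem with an encoding in the spirit of \cite{Tho75} and of the undecidability proofs in \cite{CZ}.

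Section~\ref{sec2} fixes the consequence relations and the notion of a calculus. Section~\ref{sec3} gives the construction common to all three theorems, which are proved in Section~\ref{sec4}. Section~\ref{sec5} applies them to calculi, to quantified modal logic, and to intuitionistic logic.

\section{Preliminaries}\label{sec2}

\subsection{Frames and Simple Type Theory}

We use simple type theory $\STT$ with Henkin semantics \cite{And,Hen} and a base type $\mu$ of worlds. Following \cite{BP}, modal formulas are terms of type $\mu\to o$, the connectives act pointwise, and
\[
\Box=\lambda\phi\,\lambda w\,\forall v\,(r\,w\,v\Rightarrow\phi\,v),
\qquad
\mathrm{valid}=\lambda\phi\,\forall w\,(\phi\,w).
\]
Unless stated otherwise, modal formulas are quantifier-free and have one box.

A \emph{frame} is a triple $G=(W,R,P)$. Here $R$ is a binary relation on the non-empty set $W$, and $P$ is a Boolean algebra of subsets of $W$ that is closed under $\Diamond X=\{x\mid \exists y\in X\; xRy\}$. The members of $P$ are called \emph{admissible}, and valuations take values in $P$. A formula is \emph{valid} in $G$ if it is true at all worlds under all valuations. We say that $x$ \emph{sees} $y$ if $xRy$, and write $R[x]$ for the set of worlds seen by $x$.

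Formulas of monadic second-order logic (MSO) are built from $xRy$, $x=y$ and $x\in X$. In a frame their set variables range over $P$.

\begin{definition}[Classes of frames]
A frame is
\begin{itemize}
\item \emph{full} if every set of worlds is admissible;
\item a \emph{Henkin frame} if it is $(D_\mu,I r,D_{\mu\to o})$ for some Henkin model;
\item \emph{monadically closed} if every set defined by an MSO formula, with parameters from $W$ and $P$, is admissible;
\item \emph{weakly closed} if this holds for formulas without set quantifiers;
\item \emph{$k$-closed} if all singletons are admissible, and so is every set defined, with parameters from $P$, by a formula that has no set quantifiers and at most $k$ individual variables. Variables may be requantified.
\end{itemize}
\end{definition}

Each class is contained in the next. We write $\varphi\models_{\mathrm{full}}\psi$ if every full frame validating $\varphi$ validates $\psi$. The other four classes give the relations $\models_{\STT}$, $\models_{\mathrm M}$, $\models_{\mathrm W}$ and $\models_k$. Thus
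\[
{\models_k}\;\subseteq\;{\models_{\mathrm W}}\;\subseteq\;{\models_{\mathrm M}}\;\subseteq\;{\models_{\STT}}\;\subseteq\;{\models_{\mathrm{full}}}.
\]
By definition, $\varphi\models_{\STT}\psi$ holds if and only if
\[
\mathrm{valid}\,(\forall\bar p\,\varphi)\Rightarrow\mathrm{valid}\,(\forall\bar q\,\psi)
\]
is Henkin-valid, where $\bar p$ and $\bar q$ list the letters of $\varphi$ and $\psi$. This is the problem that a prover receives. The relation $\models_{\mathrm W}$ is weak second-order consequence, in which set variables may be instantiated by first-order formulas. If all MSO formulas are allowed as instances, one obtains $\models_{\mathrm M}$.

\begin{example}
Van Benthem \cite{vB} showed that
\[
\Box\Diamond\top\to\Box(\Box(\Box p\to p)\to p)\;\models_{\mathrm W}\;\Box\Diamond\top\to\Box\bot,
\]
although the right side is not in the normal logic generated by the left side. The proof instantiates $p$ with the complement of a singleton.
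\end{example}

\subsection{Modal Calculi}

A \emph{rule} is a pair of formulas $\alpha(\bar p,\bar q)/\beta(\bar p)$. It permits the inference from $\alpha(\bar\gamma,\bar q')$ to $\beta(\bar\gamma)$, where $\bar\gamma$ are arbitrary formulas and the \emph{eigenvariables} $\bar q'$ are distinct letters not occurring in $\bar\gamma$. Several premises are conjoined into one. An axiom is a rule with premise $\top$.

The rule \emph{holds} in a frame if the following is true for all admissible $\bar X$: if $\alpha(\bar X,\bar Y)$ is true everywhere for all admissible $\bar Y$, then $\beta(\bar X)$ is true everywhere.

\begin{definition}[Finite calculus]
A \emph{finite calculus} consists of the axioms of \textbf{K}, modus ponens, necessitation, uniform substitution, and finitely many further rules. Its language may contain finitely many \emph{additional connectives}, each with a truth condition given by an MSO formula. It may also contain nominals, which range over singletons and are replaced only by nominals. The calculus is \emph{Kripke-sound} if its rules hold in all full frames.
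\end{definition}

\begin{example}
The converse, global and difference modalities, until, and transitive closure are possible additional connectives. With the difference modality $D$, the rule $(q\wedge\neg Dq)\to p\,/\,p$ has the eigenvariable $q$. It holds in every frame whose singletons are admissible.
\end{example}

\begin{lemma}\label{lemcalc}
Given a finite calculus, let $\theta$ be the MSO sentence saying that singletons are admissible, that $P$ is closed under the additional connectives, and that the rules hold. A frame that satisfies $\theta$ and validates $\varphi$ validates every formula derivable from $\varphi$.
\end{lemma}

\begin{proof}
In such a frame every formula denotes an admissible set, so the standard rules preserve validity. Suppose that $\alpha(\bar\gamma,\bar q')$ is valid, and let $\bar X$ be the values of $\bar\gamma$ under some valuation. The values of $\bar q'$ can be varied without changing $\bar X$. Since the rule holds, $\beta(\bar X)$ is true everywhere.
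\end{proof}

\section{Embedding Successor Structures in \textbf{S4} Frames}\label{sec3}

We represent the elements of a successor structure by the levels of a ladder, and its relations by further worlds that see the ladder. Universal statements about the resulting algebra become modal axioms. From any weakly closed frame for these axioms that refutes a certain formula, we then recover a successor structure.

\begin{definition}[Chart]
A \emph{chart} consists of
\begin{itemize}
\item a linear order $I$ with least element $0$, in which every $i$ has an immediate successor $i+1$;
\item a number $N\ge3$ and a function $w:I\to\{3,\dots,N\}$ with $w(0)=N$ and $w(i+1)=w(i)$;
\item finitely many non-empty relations $Q$ on $I$, of arities $1$ to $3$, including $\Eq=\{(i,i)\mid i\in I\}$ and $\Su=\{(i,i+1)\mid i\in I\}$.
\end{itemize}
The structure $\mathfrak A$ has domain $\{i\mid w(i)=N\}$, the constant $0$, the function $s(i)=i+1$, and the restrictions of the relations $Q$.
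\end{definition}

\begin{definition}[Frames over a chart]
The worlds are
\begin{itemize}
\item \emph{ladder worlds} $(i,a)$ for $i\in I$ and $0\le a<w(i)$, which form \emph{level} $i$;
\item \emph{tags} $t^c_i$ for $c\in\{1,2,3\}$ and $i\in I$;
\item \emph{links} $\ell^Q_{i_1\dots i_d}$ for each relation $Q$ and each $(i_1,\dots,i_d)\in Q$;
\item a \emph{root} $\rho$, and \emph{markers} $m_1,m_2,m_3,m_\rho$ and $m_Q$ for each $Q$.
\end{itemize}
The partial order $R$ is the reflexive and transitive closure of the following.
\begin{itemize}
\item $(j,a)$ sees $(i,b)$ if $j>i+1$, or if $j=i+1$ and $a\ne b$.
\item $t^c_j$ sees $m_c$ and all $(i,b)$ with $i\le j$.
\item $\ell^Q_{i_1\dots i_d}$ sees $m_Q$ and $t^1_{i_1},\dots,t^d_{i_d}$.
\item $\rho$ sees every world.
\end{itemize}
A \emph{frame over the chart} is a frame with these worlds and this relation in which all singletons are admissible.
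\end{definition}

The \emph{final} worlds, which see only themselves, are the markers and the worlds $z_a=(0,a)$. Let $e$ be their number. Every other world sees at least two final worlds, and only $\rho$ sees all of them. Put
\[
\psi_e=\bigvee_{j=1}^{e}\Box\neg\Box\Bigl(p_j\wedge\bigwedge_{l\ne j}\neg p_l\Bigr).
\]
In a reflexive transitive frame, $\psi_e$ is refutable at $x$ if and only if $x$ sees a world in each of $e$ pairwise disjoint admissible upsets. In particular, it is refutable at $\rho$ in every frame over the chart.

We now work in the first-order language of modal algebras, with $\le$ for inclusion. Let $\bar f$ be a list of $e$ variables, one for each final world and bearing its name. Their \emph{intended values} are the corresponding singletons. Define
\begin{align*}
C&=\neg\Diamond\bigl(m_1\vee m_2\vee m_3\vee m_\rho\vee\textstyle\bigvee_Q m_Q\bigr),\\
T_c&=\Diamond z_0\wedge\Diamond m_c\wedge\neg\Diamond\bigl(m_\rho\vee\textstyle\bigvee_Q m_Q\bigr),\\
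L_Q&=\Diamond z_0\wedge\Diamond m_Q\wedge\neg\Diamond m_\rho .
\end{align*}
Under the intended values, these denote the ladder, the set of tags $t^c_i$, and the set of $Q$-links.

\begin{definition}[Rungs]
For $\bar y=(y_0,\dots,y_{N-1})$, the formula $\Rung(\bar y)$ says that $\bot\ne y_a\le C$ for all $a$, and $y_a\wedge\Diamond y_b=\bot$ for all $a\ne b$. A tuple satisfying it is a \emph{rung}. Put
\begin{align*}
\nxt(\bar y)_a&=C\wedge\neg\Diamond y_a\wedge\textstyle\bigwedge_{b\ne a}\Diamond y_b,\\
\tg_c(\bar y)&=T_c\wedge\Diamond y_0\wedge\neg\Diamond\,\nxt(\bar y)_0 .
\end{align*}
For a $d$-ary relation $Q$, let $\hat Q(\bar y^1,\dots,\bar y^d)$ be the formula
\[
L_Q\wedge\Diamond\tg_1(\bar y^1)\wedge\dots\wedge\Diamond\tg_d(\bar y^d)\ne\bot .
\]
Finally, $\Step(X,Y,X')$ is the conjunction of
\[
X\le T_1,\quad X'\le T_1,\quad Y\le T_2,\quad
L_{\Su}\wedge\Diamond X\le\Diamond Y,\quad
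L_{\Eq}\wedge\Diamond Y\le\Diamond X' .
\]
\end{definition}

All these formulas are quantifier-free.

\begin{lemma}\label{lemrung}
In a frame over a chart, let $\bar f$ have the intended values.
\begin{enumerate}
\item The rungs are exactly the lists of the singletons of a level $i$ with $w(i)=N$, in any order.
\item If $\bar y$ lists level $i$, then $\nxt(\bar y)$ lists level $i+1$, and $\tg_c(\bar y)=\{t^c_i\}$.
\item For rungs, $\hat Q$ holds if and only if their levels stand in the relation $Q$.
\item If $\Step(X,Y,X')$ and $t^1_i\in X$, then $t^1_{i+1}\in X'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Such a list is clearly a rung. Conversely, choose one world from each component of a rung. These $N$ worlds are distinct and pairwise incomparable. Incomparable ladder worlds either lie on one level, or lie on adjacent levels and have the same second coordinate. An antichain that meets two levels therefore has only two elements. Since $N\ge3$ and $w\le N$, the chosen worlds fill a level of width $N$. If we exchange one of them for another member of its component, the new choice fills the same level. So each component is a singleton.

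(2) A ladder world that sees two worlds of level $i$ has a level greater than $i$. If it fails to see $(i,a)$, it is $(i+1,a)$. This gives the claim about $\nxt$. The only tag in $T_c$ that sees level $i$ but not level $i+1$ is $t^c_i$.

(3) This follows from (2) and the definition of the links.

(4) The link $\ell^{\Su}_{i,i+1}$ gives $t^2_{i+1}\in Y$. Then $\ell^{\Eq}_{i+1,i+1}$ gives $t^1_{i+1}\in X'$.
\end{proof}

\begin{definition}[Inductive and $p$-free structures]
Let $A$ be an admissible set in some frame, with $0\in A$ and $s:A\to A$.
\begin{itemize}
\item $(A,0,s)$ is \emph{inductive} if $A$ is its only admissible subset that contains $0$ and is closed under $s$.
\item For $p\ge2$, it is \emph{$p$-free} if there are no pairwise disjoint admissible sets $X_0,\dots,X_{p-1}\subseteq A$ with $0\in X_0$ and $s[X_j]\subseteq X_{j+1}$, where indices are taken modulo $p$.
\end{itemize}
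A frame over a chart is called inductive, or $p$-free, if this is true of $T_1$ with the element $t^1_0$ and the function $t^1_i\mapsto t^1_{i+1}$.
\end{definition}

\begin{proposition}[Transfer]\label{transfer}
Let $G$ be a frame over a chart, let $\sigma$ be a universal first-order sentence true in $\mathfrak A$, and let $p\ge2$. There is a modal formula $\varphi$, valid in $G$ and having the \textbf{S4} axioms as conjuncts, with the following property.

Let $H$ be a weakly closed frame and $x$ a world at which $\psi_e$ is refutable. Suppose that $\varphi$ is true under all valuations at $x$ and at every world seen by $x$. Then there is a structure $\mathfrak B=(A,0,s,\bar Q)$, definable in $H$ with parameters and without set quantifiers, such that:
\begin{enumerate}
\item $s$ is injective, $0\notin s[A]$, and $\sigma$ is true in $\mathfrak B$;
\item if $G$ is inductive, then $\mathfrak B$ is inductive and every unary $Q$ is non-empty in $\mathfrak B$;
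\item if $G$ is $p$-free, then so is $\mathfrak B$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\sigma$ includes the statements that $s$ is injective and omits $0$.

\emph{The algebraic axioms.} Let $U(\bar f)$ be the conjunction of the following universal formulas, in which $\bar y$ and $\bar y'$ range over rungs.
\begin{itemize}
\item[(U1)] $\bar z$ and $\nxt(\bar y)$ are rungs.
\item[(U2)] Each $y_a$ and each $\tg_c(\bar y)$ is an atom. Here $t$ is an atom if $t\ne\bot$ and, for all $u$, either $t\le u$ or $t\wedge u=\bot$.
\item[(U3)] If $\tg_1(\bar y)=\tg_1(\bar y')$, then $\tg_c(\bar y)=\tg_c(\bar y')$ for all $c$, and $\tg_1(\nxt(\bar y))=\tg_1(\nxt(\bar y'))$.
\item[(U4)] $\Step\bigl(\tg_1(\bar y),\tg_2(\nxt(\bar y)),\tg_1(\nxt(\bar y))\bigr)$.
\item[(U5)] The translation of $\sigma$ in which variables range over rungs, $0$ becomes $\bar z$, $s$ becomes $\nxt$, $Q$ becomes $\hat Q$, and equality becomes equality of the values of $\tg_1$.
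\item[(U6)] (Included if $G$ is inductive.) If $\tg_1(\bar z)\le X$ and $\Step(X,Y,X)$, then $X=T_1$. Also, $L_Q\wedge\Diamond T_1\ne\bot$ for each unary $Q$.
\item[(U7)] (Included if $G$ is $p$-free.) There are no $X_j,Y_j$, for $j$ modulo $p$, such that the $X_j$ are pairwise disjoint, $\tg_1(\bar z)\le X_0$, and $\Step(X_j,Y_j,X_{j+1})$ holds for all $j$.
\end{itemize}
By Lemma~\ref{lemrung}, $U$ is true of the intended values in the algebra of $G$.

\emph{The modal axiom.} Let $\delta(\bar f)$ say that the $f_j$ are non-zero, pairwise disjoint, and satisfy $f_j=\Box f_j$. Consider
\[
U^*:\qquad\forall\bar f\,\Bigl(\delta(\bar f)\to\bigvee_{\pi}U(\pi\bar f)\Bigr),
\]
where $\pi$ runs through the permutations of the list $\bar f$. In $G$, every non-empty upset contains a final world, and every non-final world sees two final worlds. So $\delta(\bar f)$ forces $\bar f$ to list the final singletons, and $U^*$ is true. In the subframe generated by a world other than $\rho$ there are fewer than $e$ final worlds, so $U^*$ is vacuously true.

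After renaming bound variables, $U^*$ has the form $\forall\bar v\,\chi$, with $\chi$ a Boolean combination of equations $t=\top$. Replace each equation $t=\top$ by $\Box t$, and call the resulting modal formula $\varphi_0$. Suppose that $x\in R[x]$ and that $R[x]$ is closed under $R$. Then $\Box t$ is true at $x$ exactly when $t$ has value $\top$ in the subframe on $R[x]$. Hence $\varphi_0$ is true at $x$ under all valuations if and only if $U^*$ holds in the algebra of that subframe. It follows that
\[
\varphi=\varphi_0\wedge(\Box q\to q)\wedge(\Box q\to\Box\Box q)
\]
is valid in $G$.

\emph{The structure $\mathfrak B$.} Let $H$ and $x$ be as in the statement. Instantiate $q$ with complements of singletons. This shows that $x\in R[x]$, that $R[x]$ is closed under $R$, and that $R$ is reflexive and transitive on $R[x]$. The set $R[x]$ is admissible, so the algebra of the subframe on $R[x]$ consists of its admissible subsets. We compute in this algebra from now on.

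It satisfies $U^*$. A refutation of $\psi_e$ at $x$ provides a tuple satisfying $\delta$. After permuting it, we have a tuple $\bar f$ satisfying $U$. Since singletons are admissible, (U2) says that the components of a rung and the sets $\tg_c(\bar y)$ are singletons. Quantification over rungs is thus quantification over $N$-tuples of worlds.

Let $A$ be the union of the sets $\tg_1(\bar y)$, over all rungs $\bar y$. By (U1) and (U3), the tuple $\bar z$, the operation $\nxt$ and the relations $\hat Q$ induce an element $0$, a function $s$ and relations $Q$ on $A$. They are definable from $x$ and $\bar f$ without set quantifiers. Claim (1) follows from (U5).

Let $X,X'\subseteq A$ be admissible with $s[X]\subseteq X'$. The set
\[
Y=\bigcup\{\tg_2(\nxt(\bar y))\mid\Rung(\bar y),\ \tg_1(\bar y)\subseteq X\}
\]
is admissible by weak closure. Since $\Diamond$ commutes with arbitrary unions of sets, (U4) gives $\Step(X,Y,X')$. Claim (3) now follows from (U7).

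If $G$ is inductive, the same observation and (U6) show that every admissible subset of $A$ that contains $0$ and is closed under $s$ equals $T_1$. This applies to $A$ itself, so $A=T_1$ and $\mathfrak B$ is inductive. For unary $Q$, the second part of (U6) gives a world in $L_Q$ that sees some $a\in T_1=A$. Then $Q(a)$ holds in $\mathfrak B$. This proves (2).
\end{proof}

\section{Separation of the Consequence Relations}\label{sec4}

In all three theorems, $\varphi$ comes from Proposition~\ref{transfer} and $\psi$ is the formula $\psi_e$ of the chart. If $\sigma$ or $p$ is not mentioned, its choice is immaterial.

\subsection{Finitely Many True Sentences}

We use B\"uchi's theorem \cite{Buc}: every MSO formula over $(\omega,<)$ defines a set of infinite words that is accepted by a nondeterministic B\"uchi automaton.

\begin{theorem}\label{thmA}
Let $\theta$ be an MSO sentence true in all full frames. There are modal formulas $\varphi$ and $\psi$ with $\varphi\models_{\mathrm M}\psi$, and a frame that satisfies $\theta$, validates $\varphi$, and refutes $\psi$.
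\end{theorem}

\begin{proof}
Take the chart with $I=\omega$, $w\equiv3$, and only the relations $\Eq$ and $\Su$. Let $F$ be the full frame over it. Apart from the root and the markers, $F$ consists of eight copies of $\omega$: three for the ladder, three for the tags, and two for the links. Between any two copies, $R$ is definable from $<$. We code a set of worlds by an infinite word over a finite alphabet, recording the root and the markers in the first letter. A world is coded as its singleton. By B\"uchi's theorem, the codes of the tuples that satisfy a given MSO formula in $F$ are accepted by an automaton.

We may assume that $\theta$ includes the statement that $P$ is closed under $\Diamond$, and that it is written with $\neg$, $\wedge$ and $\exists$. For each subformula $\exists Y\chi$ of $\theta$, with $Y$ a set variable, fix an automaton for $\chi$. Let $p$ be a prime greater than the number of states of each of these automata. Let $P_p$ consist of the sets whose code is ultimately periodic with a period not divisible by $p$. This is a Boolean algebra containing the singletons.

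\emph{Witnesses can be chosen in $P_p$.} Suppose that $\exists Y\chi$ is true in $F$, with set parameters in $P_p$. The joint code of all parameters is a word $uv^\omega$, where $d=|v|$ is not divisible by $p$. Form a graph on the states of the automaton for $\chi$. There is an edge from $q$ to $q'$ if, for some block of $d$ letters for $Y$, the automaton can pass from $q$ to $q'$ while reading this block together with $v$. Call the edge \emph{good} if such a passage can visit an accepting state.

An accepting run on a witness gives an infinite walk that uses some good edge infinitely often. This edge lies on a cycle whose length $j$ is at most the number of states. Follow the run until it first uses the edge, and then repeat the cycle forever, visiting an accepting state in each round. This yields a witness with ultimate period $dj$. As $p$ is prime and $j<p$, the witness belongs to $P_p$.

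By induction on the subformulas of $\theta$, their truth values for parameters in $P_p$ do not change when set quantifiers are restricted to $P_p$. Hence $G=(W,R,P_p)$ is a frame over the chart and satisfies $\theta$.

The frame $G$ is $p$-free. Otherwise the set $X_0$ would be $\{t^1_i\mid p\text{ divides }i\}$, all of whose ultimate periods are multiples of $p$. Let $\varphi$ be given by Proposition~\ref{transfer}. Then $G$ validates $\varphi$ and refutes $\psi$.

\emph{The consequence holds.} Suppose that a monadically closed frame validates $\varphi$ and refutes $\psi$. It contains a $p$-free structure $\mathfrak B$ in which $s$ is injective and omits $0$. Call a tuple $(Z_0,\dots,Z_{p-1})$ of admissible subsets of $A$ \emph{closed} if $0\in Z_0$ and $s[Z_j]\subseteq Z_{j+1}$ for all $j$ modulo $p$. The tuple $(A,\dots,A)$ is closed. The componentwise intersection $(X_j)$ of all closed tuples is MSO-definable, so it is the least closed tuple.

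The tuple $(\{0\}\cup s[X_{p-1}],\,s[X_0],\dots,s[X_{p-2}])$ is contained in $(X_j)$ and is closed. So the two tuples are equal. Let $E$ be the set of worlds that lie in exactly one $X_j$. Then $0\in E$, because $0$ is not a successor. Also $s[E]\subseteq E$, because $s$ is injective. Therefore $(X_j\cap E)$ is closed, and so $X_j\subseteq E$ for all $j$. The $X_j$ are thus pairwise disjoint, which contradicts $p$-freeness.
\end{proof}

\subsection{Finitely Many Variables}

For weak second-order logic we use a ladder that loses one world per level across a gap. First-order logic can define the levels before the gap by counting. With too few variables it cannot.

\begin{theorem}\label{thmB}
For every $k\ge3$ there are modal formulas $\varphi$ and $\psi$ such that $\varphi\models_{\mathrm W}\psi$ but $\varphi\not\models_k\psi$.
\end{theorem}

\begin{proof}
Let $I=\omega+\mathbb Z$ and $N=k+1$. Put $w=k+1$ on $\omega$ and $w=k$ on $\mathbb Z$. Besides $\Eq$ and $\Su$, the chart has a unary relation $B=\{b\}$, with $b$ in the part $\mathbb Z$.

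Assign level $i$ to the worlds $(i,a)$, $t^c_i$, $\ell^{\Eq}_{i,i}$, $\ell^{\Su}_{i,i+1}$ and $\ell^B_i$. The \emph{kind} of such a world is the one among $C$, $T_c$, $L_Q$ to which it belongs. The root and the markers are \emph{exceptional}, and each forms a kind of its own. The \emph{distance} of two levels is the number of successor steps between them, possibly infinite.

A \emph{window} is an interval $[i,j]$ with $i$ in $\omega$ and $j$ in $\mathbb Z$. A set is \emph{uniform} on a window if, for worlds with levels in the window, membership depends only on the kind. Let $P$ consist of the sets that are uniform on some window. This is a Boolean algebra containing the singletons. We show that $G=(W,R,P)$ is $k$-closed, which includes closure under $\Diamond$.

Fix a formula $\chi(x)$ without set quantifiers, with at most $k$ variables and quantifier depth $d$. Choose a window $J$ that omits $0$ and $b$ and on which all parameters of $\chi$ are uniform. Call the levels outside $J$ \emph{outer}. Put $D_r=2^{r+1}$. Two assignments $(x_l)$ and $(x'_l)$ to the same set of at most $k$ variables are \emph{$r$-similar} if the following hold.
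\begin{itemize}
\item[(a)] $x_l$ and $x'_l$ have the same kind. They are equal if the level of either has distance less than $D_r$ from an outer level.
\item[(b)] The levels are ordered in the same way on both sides. Corresponding distances are equal, or both at least $D_r$.
\item[(c)] Two ladder worlds at distance less than $D_r$ have the same second coordinate on one side if and only if they do on the other.
\end{itemize}
Equality and $R$ between non-exceptional worlds are determined by the kinds, the order of the levels, the distance if it is at most $1$, and the information in (c). If one of the worlds is exceptional, they are determined by the kinds. Membership in a parameter is preserved by (a). So $0$-similar assignments satisfy the same atomic formulas.

Now take $(r+1)$-similar assignments to at most $k-1$ variables, and a further world $y$. We find $y'$ such that the extended assignments are $r$-similar.

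If $y$ is exceptional, let $y'=y$. Do the same if $y$ has distance less than $D_r$ from an outer level. In this case, each pair $x_l,x'_l$ either coincides, or has distance at least $2D_r$ from all outer levels. In the latter event both worlds lie on the same side of $y$, at distance greater than $D_r$. So (a)--(c) hold.

Otherwise, add the two outer levels adjacent to $J$ to the assigned levels on both sides. By (a), condition (b) still holds for $r+1$. Consider the nearest assigned levels at or below and at or above that of $y$.
\begin{itemize}
\item If their distance is less than $2D_r$, the corresponding interval has the same length. Copy the position of $y$.
\item If not, both intervals have length at least $2D_r$. If $y$ has distance less than $D_r$ from an endpoint, copy this offset. Otherwise take the level $D_r$ steps after the lower endpoint.
\end{itemize}
Choose $y'$ on the resulting level, of the same kind as $y$. This secures (a) and (b).

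If $y$ is a ladder world, consider the assigned ladder worlds at distance less than $D_r$ from it. Their mutual distances are less than $D_{r+1}$, so (c) applies to them. If one of them has the same second coordinate as $y$, give $y'$ the second coordinate of its partner. This is possible because $w$ is constant at finite distance. If none does, give $y'$ a coordinate that none of the partners has. There are at most $k-1$ partners and at least $k$ coordinates. This secures (c).

The relation of $r$-similarity is symmetric and is inherited by restrictions. By induction on $r$, similar assignments therefore agree on all formulas in these $k$ variables of depth at most $r$. The levels at distance at least $D_d$ from all outer levels form a window. Any two worlds of the same kind in this window are $d$-similar. So $\chi$ defines a member of $P$, and $G$ is $k$-closed.

The frame $G$ is inductive. An admissible subset of $T_1$ that contains $t^1_0$ and is closed under successor contains $t^1_i$ for all $i\in\omega$. By uniformity it contains $t^1_i$ for all $i$ in some window, and then for all later $i$ as well.

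The structure $\mathfrak A$ has domain $\omega$, so it satisfies $\sigma=\forall x\,\neg B(x)$. Let $\varphi$ be given by Proposition~\ref{transfer}. The frame $G$ shows that $\varphi\not\models_k\psi$. A weakly closed frame that validates $\varphi$ and refutes $\psi$ would contain a structure $\mathfrak B$ in which $B$ is empty by (1) and non-empty by (2). Hence $\varphi\models_{\mathrm W}\psi$.
\end{proof}

\subsection{Finitely Many Orders}

Let $Z_n$ be arithmetic of order $n$ with full comprehension, for $n\ge2$. We use three classical facts.
\begin{itemize}
\item $Z_n$ does not prove $\Con(Z_n)$, by G\"odel's second incompleteness theorem.
\item $Z_{n+1}$ proves $\Con(Z_n)$, by Tarski's truth definition.
\item In Peano arithmetic, every $\Sigma_1$ sentence is equivalent to the solvability of a Diophantine equation \cite{HP}. With auxiliary unknowns, the equation becomes a finite system of equations of the forms $x=s0$, $x+y=z$ and $x\cdot y=z$.
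\end{itemize}
Let $S(\varphi,\psi)$ be the sentence of second-order arithmetic saying that every Kripke frame on a set of natural numbers that validates $\varphi$ validates $\psi$. Validity is expressed by the standard translation.

\begin{theorem}\label{thmC}
For every $n\ge2$ there are modal formulas $\varphi$ and $\psi$ such that $\varphi\models_{\STT}\psi$, and $S(\varphi,\psi)$ is provable in $Z_{n+1}$ but not in $Z_n$.
\end{theorem}

\begin{proof}
Let $\mathcal E(x_1,\dots,x_d)$ be a system of equations as above whose solvability is provably equivalent to $\neg\Con(Z_n)$. Take a model $\mathcal M$ of $Z_n+\neg\Con(Z_n)$, and a solution $b_1,\dots,b_d$ in $\mathcal M$.

Let $I$ be the ordered set of numbers of $\mathcal M$, and let $w\equiv3$. Besides $\Eq$ and $\Su$, the chart has the graphs $\Add$ and $\Mul$ of addition and multiplication, and the unary relations $B_l=\{b_l\}$. Code the worlds by numbers of $\mathcal M$, so that $W$ and $R$ are arithmetically definable from $\bar b$. Let $G$ be the frame whose admissible sets are the subsets of $W$ that belong to $\mathcal M$. Comprehension and induction in $\mathcal M$ make $G$ monadically closed and inductive.

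Let $\sigma$ say that $\Add$ and $\Mul$ have at most one value for each pair of arguments, and that, for all values of the variables,
\begin{gather*}
\Add(x,0,x),\qquad \Add(x,y,z)\to\Add(x,sy,sz),\\
\Mul(x,0,0),\qquad \Mul(x,y,z)\wedge\Add(z,x,u)\to\Mul(x,sy,u),\\
B_1(x_1)\wedge\dots\wedge B_d(x_d)\to\mathcal E(x_1,\dots,x_d).
\end{gather*}
In the last line $\mathcal E$ is written with $\Add$ and $\Mul$. This universal sentence is true in $\mathfrak A$. Let $\varphi$ be given by Proposition~\ref{transfer}. Since $G$ validates $\varphi$ and refutes $\psi$, the sentence $S(\varphi,\psi)$ is false in $\mathcal M$. So $Z_n$ does not prove it.

Suppose that a Henkin frame $H$ and a world $x$ satisfy the hypotheses of Proposition~\ref{transfer}. The resulting structure $\mathfrak B$ is inductive. By induction, $\Add$ and $\Mul$ are total functions on $A$ that satisfy the usual recursion equations. Take the subsets of $A$ in the Henkin model, the sets of such subsets, and so on. Each comprehension axiom for this hierarchy is witnessed by a $\lambda$-term. Thus $\mathfrak B$ expands to a model of $Z_{n+1}$, and $\mathcal E$ has no solution in $\mathfrak B$. But each $B_l$ is non-empty in $\mathfrak B$, so $\sigma$ provides a solution. This contradiction shows that $\varphi\models_{\STT}\psi$.

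The last argument also applies when $H$ is a frame on numbers inside a model of $Z_{n+1}$, with the sets of that model as admissible sets. So $S(\varphi,\psi)$ is true in every model of $Z_{n+1}$, and hence provable in $Z_{n+1}$.
\end{proof}

\section{Applying the Theorems to Calculi}\label{sec5}

\begin{corollary}[Finite calculi]\label{corfin}\mbox{}
\begin{enumerate}
\item For every finite Kripke-sound calculus there are $\varphi,\psi$ with $\varphi\models_{\mathrm M}\psi$, and hence $\varphi\models_{\STT}\psi$, such that $\psi$ is not derivable from $\varphi$.
\item Consider a finite calculus whose additional connectives are defined without set quantifiers and whose rules hold in all weakly closed frames. There are $\varphi,\psi$ with $\varphi\models_{\mathrm W}\psi$ such that $\psi$ is not derivable from $\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\theta$ be the sentence of Lemma~\ref{lemcalc}. In case (1) it is true in all full frames, and Theorem~\ref{thmA} applies.

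In case (2) it is true in all weakly closed frames. Regarded as two-sorted first-order structures, these are axiomatized by extensionality and the comprehension axioms without set quantifiers. By compactness, finitely many of these axioms imply $\theta$. They hold in all $k$-closed frames when $k$ is large enough, because world parameters can be replaced by singletons. Now apply Theorem~\ref{thmB}.
\end{proof}

Corollary~\ref{corfin} also holds for multimodal calculi: interpret the other accessibility relations as empty. With infinitely many indices, as the language of \cite{BP} allows, soundness of the rules need not be assumed.

\begin{corollary}[Exact axiomatization]\label{corexact}
Consider the propositional multimodal language with infinitely many indices and no additional connectives or nominals. No finite calculus has $\models_{\mathrm W}$ as its derivability relation. The same holds for every relation between $\models_{\mathrm M}$ and $\models_{\mathrm{full}}$, including $\models_{\STT}$.
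\end{corollary}

\begin{proof}
Suppose that there is such a calculus. Let $\mathcal K$ be the class of weakly closed frames in the first case, and of full frames in the second. Every derivable consequence holds over $\mathcal K$. By Corollary~\ref{corfin}, it suffices to show that each rule $\alpha(\bar p,\bar q)/\beta(\bar p)$ holds in each $H\in\mathcal K$.

Let $\alpha(\bar X,\bar Y)$ be true everywhere for all admissible $\bar Y$. Choose distinct indices $r_i$ that do not occur in the rule, and reinterpret $r_i$ as $\{(x,x)\mid x\notin X_i\}$. The new frame is still in $\mathcal K$. In it, the formula $\gamma_i=\Box_{r_i}\bot$ denotes $X_i$, so $\alpha(\bar\gamma,\bar q)$ is valid. The calculus derives $\beta(\bar\gamma)$ from this formula. Hence $\beta(\bar X)$ is true everywhere.
\end{proof}

The next statement is immediate from Theorem~\ref{thmC}. It puts no restriction on the form or number of the rules.

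\begin{corollary}[Provably sound calculi]\label{corprov}
Suppose that, for some fixed $n$, the theory $Z_n$ proves $S(\varphi,\psi)$ whenever a given calculus derives $\psi$ from $\varphi$. Then the calculus misses a consequence in $\models_{\STT}$.
\end{corollary}

We return to the quantified language of \cite{BP}. A $\mathbf{QK}\pi^+$ model has a constant domain of individuals and a family of admissible propositions. Every formula defines an admissible proposition, and every world lies in a minimal non-empty one. The gap in the soundness theorem noted in \cite{Ben26} cannot be closed by passing to these models and adding finitely many Henkin-valid schemes.

\begin{corollary}[Quantified modal logic]
Let $\Theta$ be a finite set of quantified multimodal formulas whose embeddings are Henkin-valid. Some $\mathbf{QK}\pi^+$ model validates all substitution instances of $\Theta$ and refutes a formula whose embedding is Henkin-valid.
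\end{corollary}

\begin{proof}
By Henkin's completeness theorem, the embeddings of the members of $\Theta$ have derivations in extensional type theory. These use finitely many types. Interpret $\mu$ by a non-empty set of numbers and the type of individuals by a singleton, and code functions by their graphs. For large $n$ the derivations can then be carried out in $Z_n$.

Take $G$, $\varphi$ and $\psi$ from the proof of Theorem~\ref{thmC} for this $n$. Add one individual, and let the other accessibility relations be empty. Then $\Theta$ is valid under all admissible interpretations of its predicate symbols. As $G$ is monadically closed, any such interpretation gives a $\mathbf{QK}\pi^+$ model that validates all substitution instances of $\Theta$. It refutes
\[
\bigl((\forall\bar p\,\varphi)\wedge\Box\forall\bar p\,\varphi\bigr)\to\psi
\]
at $\rho$. The embedding of this formula is Henkin-valid, because the proof of Theorem~\ref{thmC} used $\varphi$ only at a world refuting $\psi$ and at the worlds it sees.
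\end{proof}

Finally, intuitionistic formulas are evaluated in partially ordered frames, with admissible upsets as values. Let $\tau$ be the G\"odel translation. We use two facts from \cite{CZ}. By the Blok--Esakia theorem, every normal extension of $\mathbf{Grz}$ is axiomatized over $\mathbf{Grz}$ by formulas $\tau(\alpha)$. Also, an \textbf{S4} algebra generated as a Boolean algebra by its open elements validates $\mathbf{Grz}$.

\begin{corollary}[Intuitionistic axioms]
Theorems~\ref{thmA}, \ref{thmB} and~\ref{thmC} hold with intuitionistic propositional formulas in place of $\varphi$ and $\psi$, when consequence is taken over partially ordered frames.
\end{corollary}

\begin{proof}
In forming $\varphi$, add to $U$ the statement that every rung satisfies
\[
\tg_c(\bar y)\wedge\Diamond\bigl(T_c\wedge\neg\tg_c(\bar y)\bigr)=\bot .\tag{$*$}
\]
It is true in $G$ because $T_c$ is an antichain.

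In each of the three frames $G$, every non-empty admissible set of ladder worlds has a member of least level. For Theorem~\ref{thmB} this follows from uniformity, and for Theorem~\ref{thmC} from induction in $\mathcal M$. A non-empty admissible set therefore has a maximal world: take a marker or a ladder world of least level if there is one, and otherwise a tag, a link or the root, in this order of preference. So $G$ validates $\mathbf{Grz}$. By the Blok--Esakia theorem, $\varphi$ belongs to $\mathbf{Grz}\oplus\tau(\alpha)$ for some intuitionistic formula $\alpha$ valid in $G$. Put
\[
\beta=\bigvee_{j=1}^e\neg\Bigl(p_j\wedge\bigwedge_{l\ne j}\neg p_l\Bigr).
\]
In a partially ordered frame, $\beta$ is refutable at the same worlds as $\psi_e$.

Let $H$ be weakly closed and partially ordered, validating $\alpha$ and refuting $\beta$. The Boolean combinations of admissible upsets form a subalgebra $P^\circ$ that validates $\mathbf{Grz}$ and $\tau(\alpha)$, and hence $\varphi$. Repeat the construction of $\mathfrak B$ in Proposition~\ref{transfer}, applying the algebraic axioms in $P^\circ$.

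We must check that all sets used there lie in $P^\circ$. The set $R[x]$ and the parameters $\bar f$ are upsets. A singleton $\{y\}$ is the difference of the admissible upsets $R[y]$ and $R[y]\setminus\{y\}$. Every set to which (U6) or (U7) is applied is an admissible union $Z$ of sets $\tg_c(\bar y)$, for one fixed $c$. By $(*)$, $Z$ is the intersection of $T_c$ with the upset generated by $Z$, which is admissible by weak closure. So $Z\in P^\circ$.

Thus $\mathfrak B$ has properties (1)--(3) with respect to all admissible sets of $H$. The remaining parts of the three proofs are unchanged.
\end{proof}

\section{Conclusion}

We have shown that no finite Kripke-sound calculus derives all consequences between propositional modal axioms that the embedding in simple type theory proves. Weak second-order consequence likewise has no finite calculus that is sound for its frames and complete. Both failures occur above \textbf{S4}. A method that translates the embedding's proofs back into a modal calculus must therefore restrict the admitted axioms or instantiations, or go beyond finitely many Kripke-sound rules.

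The results have limits. A rule scheme in which the eigenvariable may occur inside an arbitrary formula, or a binder such as a fixed-point operator, amounts to infinitely many rules or connectives in our sense. Theorem~\ref{thmA} does not cover such calculi. Theorem~\ref{thmB} covers them if they are sound for the $k$-closed frames for some $k$, and Corollary~\ref{corprov} covers them if their soundness is provable in some $Z_n$.

Two questions remain. We do not know whether a finite Kripke-sound calculus can derive all weak second-order consequences if it is allowed to derive more. Nor do we know whether Corollary~\ref{corexact} holds with a single modality, where a rule might preserve validity without holding in the frames.

\end{document}
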